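# A Self-adaptive Ball-relaxed Level Method for Split Feasibility with Multiple Output Sets: Convergence Rates from Fritz John Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple-sets split feasibility problem with multiple output sets in real Hilbert spaces. The sets are level sets of convex functions with known, possibly zero, moduli of strong convexity and with subdifferentials bounded on bounded sets. Taddele, Sriwongsa and Kaewkhao gave a ball-relaxed method that converges strongly, without a rate, to the solution nearest to a given point. We propose a method that has the same limit under the same assumptions, needs no tuning, and solves one small quadratic program per oracle call. We bound its error whenever a normalized Fritz John multiplier exists, which is weaker than the existence of a Lagrange multiplier. If the constraints carrying this multiplier have Lipschitz gradients, then $O(\sqrt\kappa\log(1/\epsilon))$ calls give relative accuracy $\epsilon$, where $\kappa$ is the multiplier-weighted condition number. This bound is optimal among deterministic first-order methods. For a common Hölder exponent of the subgradients, including the nonsmooth case, our bound is optimal up to logarithmic terms.

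**Keywords:** Split feasibility problem; Ball relaxation; Self-adaptive technique; Strong convergence; Oracle complexity

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

The split feasibility problem of Censor and Elfving [5] asks for $x\in C$ with $Tx\in Q$, where $C$ and $Q$ are closed convex sets and $T$ is a bounded linear operator. Its standard solver is Byrne's CQ algorithm [4],
$$x_{k+1}=P_C\big(x_k-\gamma_kT^*(I-P_Q)Tx_k\big).$$
For level sets of convex functions, Yang [23] replaced $C$ and $Q$ by half-spaces. López et al. [16] chose $\gamma_k$ without using $\|T\|$, and Yu et al. [24] used balls when the functions are strongly convex. Reich et al. [19] allowed several output sets.

Let $H,H_1,\dots,H_r$ be real Hilbert spaces and let $T_j:H\to H_j$ be bounded linear operators. The multiple-sets split feasibility problem with multiple output sets (MSSFPMOS) is to find a point of
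$$\Omega:=\Big(\bigcap_{i=1}^sC_i\Big)\cap\Big(\bigcap_{j=1}^rT_j^{-1}(Q_j)\Big)\ne\emptyset,\qquad C_i=\{c_i\le0\},\quad Q_j=\{q_j\le0\}.\tag{1.1}$$
Taddele, Sriwongsa and Kaewkhao [21] proposed the iteration
$$\begin{aligned}y_k&=x_k+\beta_k(x_k-x_{k-1}),\\ x_{k+1}&=\sum_i\alpha_i^kP_{\widetilde C_{ik}}\Big(\upsilon_ku+(1-\upsilon_k)\Big(y_k-\gamma_k\sum_j\delta_jT_j^*(I-P_{\widetilde Q_{jk}})T_jy_k\Big)\Big).\end{aligned}\tag{1.2}$$
Here $\widetilde C_{ik}\supseteq C_i$ and $\widetilde Q_{jk}\supseteq Q_j$ are balls or half-spaces, $\upsilon_k\to0$ and $\sum_k\upsilon_k=\infty$. Their main result [21, Theorem 3.6] states that $x_k$ converges strongly to $x^*=P_\Omega u$. It gives no rate, and (1.2) fails to converge linearly even for two intervals (Example 5.3).

Rates for computing a nearest point are known in related settings. Pang [18] obtained the error $O(k^{-1/2})$ for a Haugazeau-type method under a linear metric inequality. Barros et al. [1] obtained sublinear rates for Halpern iterations under Hölder error bounds. Usmanova et al. [22] gave a fast projection method for a few smooth constraints.

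The strongest bounds we know come from function-constrained optimization.

- Nesterov's level scheme [17, Section 2.3.5] converges linearly if all functions are smooth and strongly convex with known constants.
- Zhang and Lan [25] obtain an accelerated linear rate, adaptively on bounded domains. They assume a Lagrange multiplier and use the strong convexity of the objective only.
- Deng, Lan and Lin [7] give parameter-free methods for Hölder smooth data, with linear rates when the optimal value is known and a suitable growth condition holds.
- Zoll and Grimmer [26] weight the smoothness and convexity of each constraint by an optimal Lagrange multiplier. Their method needs the weighted constants and the target accuracy. They leave open how to remove these inputs without extra logarithmic factors.
- Lin and Zhang [15] attain $O(\sqrt{\|\lambda^*\|_1L/\mu^*}\log(1/\epsilon))$ without such inputs. They assume a nonempty bounded set of Lagrange multipliers. Here $L$ is a common smoothness constant and $\mu^*$ is a quadratic growth modulus of an exact penalty function.

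This raises the following question. Can one keep the conclusion of [21] and also converge as fast as if the best multiplier were known, even when it is only a Fritz John multiplier?

Write the constraints of (1.1) as $f_l\le0$, let $\mu_l\ge0$ be known moduli of strong convexity, and put $h=\frac12\|\cdot-u\|^2$ and $R=\|u-x^*\|$. We call $\lambda\ge0$ a *normalized multiplier* if
$$\lambda_0+\sum_l\lambda_l\mu_l=1\qquad\text{and}\qquad F_\lambda:=\lambda_0\big(h-h(x^*)\big)+\sum_l\lambda_lf_l\ge0\ \text{ on }H.\tag{1.3}$$
The value $\lambda_0=0$ is allowed. For a single algorithm, whose only numerical inputs are the $\mu_l$, we prove the following.

1. It converges strongly to $P_\Omega u$ under the assumptions of [21] on the data (Theorem 3.5).
2. Suppose that $\lambda$ satisfies (1.3) and that each $f_l$ with $\lambda_l>0$ has an $L_l$-Lipschitz gradient. Then the error after $n$ oracle calls is at most
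$$8R\exp\Big(-\frac{n}{K\sqrt{\kappa}}\Big),\qquad\kappa=\lambda_0+\sum_{l\ge1:\,\lambda_l>0}\lambda_lL_l,\tag{1.4}$$
where $K$ is an absolute constant (Corollary 3.10). The dependence on $\kappa$ is optimal (Proposition 5.1).
3. Given (1.3), an explicit bound holds for any mixture of nonsmooth, Hölder smooth and smooth constraints (Theorem 3.9). For a common exponent it is optimal up to logarithmic terms.

A Lagrange multiplier $\lambda^*$ gives $\kappa=(1+\sum_l\lambda_l^*L_l)/(1+\sum_l\lambda_l^*\mu_l)$. Thus (1.4) settles the question in [26] for smooth projection problems with known moduli. Unlike the bounds in [15, 25, 26], it also covers problems with no Lagrange multiplier (Example 5.2). It is unchanged when individual constraints are rescaled, and constraints with $\lambda_l=0$ may be nonsmooth at no cost.

Our scope is narrower in two respects. The optimization papers above treat general objectives, and [15] adapts to unknown growth, whereas we use only the supplied moduli. Compared with (1.2), each oracle call requires a quadratic program in $s+r+2$ variables, which we assume is solved exactly.

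Several ingredients are borrowed. The inner loop uses the acceleration of the prox-level methods [13, 6, 7]. Merging old cuts goes back to Haugazeau [12] for half-spaces, and appears for balls in geometric descent [3] and optimal quadratic averaging [8]. Doubling a guess once it is refuted is standard (see [15]), and our output rule is in the spirit of Lepskii's method [14]. The new part is the joint control of the level and the loop length. It uses only radii and distances, so no multiplier or penalty parameter is estimated.

Section 2 studies the subproblem. Section 3 contains the algorithm and its analysis, Section 4 an application, and Section 5 lower bounds and examples.

## 2. Preliminaries

Fix $u\in H\setminus\Omega$; the case $u\in\Omega$ is trivial. We keep the notation $h$, $x^*$, $R$ and put $p=h(x^*)=R^2/2$. Convexity of $h$ gives
$$p-h(y)\le R\|y-x^*\|\qquad(y\in H).\tag{2.1}$$
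Closed balls are written $B(x,\rho)$. The letter $K$ denotes absolute constants, which may change from line to line. Basic facts on projections and convex functions are taken from [2].

**Lemma 2.1.**

1. [10] A feasible finite-dimensional convex quadratic program with finitely many affine constraints, whose objective is bounded below on the feasible set, has a solution and Lagrange multipliers.
2. [9] If finitely many real-valued convex functions on $H$ are nowhere simultaneously negative, then some convex combination of them is nonnegative on $H$.

**Definition 2.2.** A *cut* is a function $a=\mu_ah+\ell_a$, with $\mu_a\ge0$ and $\ell_a$ continuous and affine, such that $a\le0$ on $\Omega$. We put
$$d(a)=\min\{h(x):a(x)\le0\}\in[0,p].$$
For a finite family $\mathcal A$ of cuts and a level $\tau\in\mathbb R$, problem $\mathrm P(\tau,\mathcal A)$ is
$$\max_{(x,t)\in H\times\mathbb R}t\quad\text{subject to}\quad h(x)+t\le\tau,\qquad a(x)+\mu_at\le0\quad(a\in\mathcal A).$$

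The set $\{a\le0\}$ contains $\Omega$ and is a ball, a half-space or $H$. Nonnegative combinations of cuts are cuts.

**Lemma 2.3.** *Problem $\mathrm P(\tau,\mathcal A)$ has a unique solution $(v,t)$, and $h(v)\le\max\{\tau,p\}$. Every feasible pair $(x,t')$ satisfies*
$$\tfrac12\|x-v\|^2\le t-t'.\tag{2.2}$$
*There is a nonnegative combination $\bar a$ of the members of $\mathcal A$, called an aggregate, such that $(v,t)$ also solves $\mathrm P(\tau,\{\bar a\})$.*

*Proof.* The pair $(x^*,\min\{0,\tau-p\})$ is feasible, and feasible pairs have $t\le\tau$. With $\zeta=h(x)+t$, the problem is to minimize $h(x)-\zeta$ subject to $\zeta\le\tau$ and $\ell_a(x)+\mu_a\zeta\le0$. We may restrict $x-u$ to the span of the gradients of the $\ell_a$. Lemma 2.1(1) then gives a solution $(v,t)$ and multipliers $w_0,w_a\ge0$.

Stationarity in $\zeta$ gives $w_0+\sum_aw_a\mu_a=1$. With $\bar a=\sum_aw_aa$, the Lagrangian therefore equals $w_0(h-\tau)+\bar a$. It has Hessian $I$, minimizer $v$ and minimum $-t$, so
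$$w_0(h(x)-\tau)+\bar a(x)=\tfrac12\|x-v\|^2-t\qquad(x\in H).$$
If $(x,t')$ is feasible for $\mathrm P(\tau,\{\bar a\})$, the left side is at most $-t'$, which gives (2.2). This applies in particular to every pair feasible for $\mathrm P(\tau,\mathcal A)$, and shows that $(v,t)$ is the unique solution of both problems. Finally, $h(v)\le\tau-t\le\max\{\tau,p\}$. ∎

The multipliers are computed by minimizing $\frac12\|\sum_aw_a\nabla a(u)\|^2-\sum_aw_aa(u)+w_0\tau$ over $w\ge0$ with $w_0+\sum_aw_a\mu_a=1$.

Let $t_a(\tau)$ be the value of $\mathrm P(\tau,\{a\})$. When it is nonnegative, (2.2) shows that $\{a\le0\}\cap\{h\le\tau\}$ lies in a ball of radius $\sqrt{2t_a(\tau)}$.

**Lemma 2.4.** *Let $a$ be a cut.*

1. *The function $t_a$ is concave, nondecreasing and $1$-Lipschitz, and $t_a(d(a))=0$.*
2. *If $d(a)\le D<\tau\le\tau'$, then $t_a(\tau')\le\frac{\tau'-D}{\tau-D}\,t_a(\tau)$.*
3. *$p-d(a)\le4\sqrt{p\,t_a(p)}$.*

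*Proof.* The constraints are jointly convex in $(x,t,\tau)$ and weaken as $\tau$ grows. If $(x,t)$ is feasible at level $\tau$ and $\delta>0$, then $(x,t-\delta)$ is feasible at level $\tau-\delta$. This proves the first three properties.

Let $x_a$ be the projection of $u$ onto $\{a\le0\}$. At level $d(a)$ the pair $(x_a,0)$ is feasible. A feasible pair with $t>0$ would have $a(x)\le0$ and $h(x)<d(a)$, which is impossible. Hence $t_a(d(a))=0$.

Part (2) follows from concavity and $t_a(D)\ge0$. For (3), both $(x_a,0)$ and $(x^*,0)$ are feasible at level $p$. Thus $\|x_a-x^*\|\le2\sqrt{2t_a(p)}$ by (2.2), and (2.1) applies. ∎

## 3. The Proposed Algorithm with Convergence Analysis

We impose the conditions of [21] on the data.

**Assumption 3.1.** The set $\Omega$ is nonempty. The functions $c_i:H\to\mathbb R$ and $q_j:H_j\to\mathbb R$ are strongly convex with known moduli $\varrho_i\ge0$ and $\sigma_j\ge0$, where modulus $0$ means convex. They are subdifferentiable everywhere, and their subdifferentials are bounded on bounded sets.

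Let $m=s+r$ and
$$f_i=c_i,\quad\mu_i=\varrho_i\quad(1\le i\le s),\qquad f_{s+j}=q_j\circ T_j,\quad\mu_{s+j}=\sigma_j\vartheta_j^2\quad(1\le j\le r).$$
Here $\vartheta_j\ge0$ is any known number with $\|T_jx\|\ge\vartheta_j\|x\|$ for all $x$. One may always take $\vartheta_j=0$.

An *oracle call* at $z$ returns all values $f_l(z)$ and subgradients $f_i'(z)\in\partial c_i(z)$ and $f_{s+j}'(z)\in T_j^*\partial q_j(T_jz)$. It applies each $T_j$ and each $T_j^*$ once, and it yields the cuts
$$a_{l,z}(x):=f_l(z)+\langle f_l'(z),x-z\rangle+\frac{\mu_l}2\|x-z\|^2\le f_l(x).\tag{3.1}$$

---

**Procedure** $\operatorname{Sweep}(a,\tau,N)$**.**

Let $(v_0,t_0)$ solve $\mathrm P(\tau,\{a\})$. Put $\bar a_0=a$ and $\bar v_0=v_0$. For $i=1,\dots,N$, with $\theta_i=2/(i+1)$:

- call the oracle at $z_i=(1-\theta_i)\bar v_{i-1}+\theta_iv_{i-1}$;
- compute the solution $(v_i,t_i)$ and an aggregate $\bar a_i$ of $\mathrm P(\tau,\{\bar a_{i-1},a_{1,z_i},\dots,a_{m,z_i}\})$;
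- put $\bar v_i=(1-\theta_i)\bar v_{i-1}+\theta_iv_i$.

Return $(\bar v_N,\bar a_N)$.

---

**Algorithm 1.**

**Step 0.** Let $a_0$ be the cut returned by $\operatorname{Sweep}(0,0,1)$. Put $b_0=a_0$, $D_0=g_0=d(a_0)$, $N_0=1$, $U_0=+\infty$, $x_0=u$ and $k=0$.

**Step 1.** Compute
$$\tau_k=D_k+g_k,\qquad\Delta_k=t_{a_k}(\tau_k),\qquad(y_k,a_k^+)=\operatorname{Sweep}(a_k,\tau_k,N_k).$$
Let $b_{k+1}$ maximize $d$ over $\{b_k,a_k^+\}$, and put $D_{k+1}=d(b_{k+1})$.

**Step 2.** Apply the first case that holds. The quantities $g$, $N$, $U$ keep their values unless a change is stated.

- *Advance:* $D_{k+1}-D_k\ge g_k/2$. Put $g_{k+1}=4(D_{k+1}-D_k)$. If also $D_{k+1}>U_k$, put $N_{k+1}=2N_k$ and $U_{k+1}=+\infty$.
- *Contraction:* $t_{a_k^+}(\tau_k)\le\Delta_k/4$.
- *Stall:* otherwise. Put $g_{k+1}=g_k/2$ and $U_{k+1}=\min\{U_k,\tau_k\}$.

**Step 3.** After an advance put $x_{k+1}=x_k$. Otherwise put
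$$x_{k+1}=P_{B(y_k,\sqrt{2\Delta_k})}\,x_k.$$
Let $a_{k+1}$ minimize $t_a(D_{k+1}+g_{k+1})$ over $a\in\{a_k,a_k^+,b_{k+1}\}$. Set $k:=k+1$ and go to Step 1.

---

**Remark 3.2.** The number $D_k$ is a certified lower bound for $p$. A stall suggests that $\tau_k\ge p$, and $U_k$ records this guess. The loop length is doubled only after the guess has been disproved.

One pass through Steps 1–3 is a *round*. Contractions and stalls are called *regular* rounds. The rounds with $N_k=N$ form *stage $N$*. We write $x^{(n)}$ for the latest iterate $x_k$ available after $n$ oracle calls.

**Lemma 3.3.** *Under Assumption 3.1 the following hold.*

1. *We have $d(a_k)\le D_k\le D_{k+1}\le p$, $\;g_k>0$ and $0\le\Delta_k\le g_k\le4p$. All points $v_i,\bar v_i,z_i,x_k$ lie in $X:=B(u,3R)$.*
2. *In an advance, $g_{k+1}\ge2g_k$ and $\Delta_{k+1}\le(g_{k+1}/g_k)^2\Delta_k$. In a contraction, $\Delta_{k+1}\le\Delta_k/2$. In a stall, $\Delta_{k+1}\le\Delta_k$.*
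3. *There are infinitely many regular rounds, and $\Delta_k\to0$.*

*Proof.* (1) In Step 0 we have $(v_0,t_0)=(u,0)$, $z_1=u$ and $h(v_1)\le-t_1$. If $t_1=0$, then $v_1=u$ and $f_l(u)\le0$ for all $l$, contrary to $u\notin\Omega$. By Lemma 2.4(1),
$$0<-t_{a_0}(0)\le D_0.\tag{3.2}$$
So $0<g_0\le p$, and the claims on $d(a_k)$, $D_k$ and $g_k$ follow by induction. The choice of $a_k$ and Lemma 2.4(1) give $0\le\Delta_k\le t_{b_k}(\tau_k)\le g_k$.

All levels are at most $5p$, so $\|v_i-u\|\le\sqrt5R$ by Lemma 2.3. The other points are convex combinations of $u$ and points $v_i$.

(2) In an advance, $g_{k+1}\ge2g_k$ and $\tau_{k+1}-D_k=\frac54g_{k+1}$. Lemma 2.4(2) gives
$$\Delta_{k+1}\le t_{a_k}(\tau_{k+1})\le\frac{5g_{k+1}}{4g_k}\Delta_k\le\Big(\frac{g_{k+1}}{g_k}\Big)^2\Delta_k.$$
In a contraction, $\tau_{k+1}-D_{k+1}=g_k$ and $g_k/2<\tau_k-D_{k+1}\le g_k$. The same lemma gives $\Delta_{k+1}\le t_{a_k^+}(\tau_{k+1})\le2t_{a_k^+}(\tau_k)\le\Delta_k/2$. In a stall, $\tau_{k+1}<\tau_k$, so $\Delta_{k+1}\le t_{a_k}(\tau_{k+1})\le\Delta_k$.

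(3) Since $g_k\le4p$, advances cannot follow each other forever. Only advances increase $g_k$, and $D_{k+1}-D_k\to0$. Hence $\Delta_k\le g_k\to0$ if there are infinitely many advances. Otherwise, every sufficiently late round at least halves the product $g_k\Delta_k\ge\Delta_k^2$. ∎

Let $\nu_l\in[0,1]$ and $M_l\ge0$ be any numbers such that
$$f_l(y)\le f_l(z)+\langle f_l'(z),y-z\rangle+\frac{M_l}2\|y-z\|^{1+\nu_l}\qquad(y,z\in X).\tag{3.3}$$
By Assumption 3.1, we can always take $\nu_l=0$ with $M_l$ equal to four times a bound for the subgradients on $X$. If $\nabla f_l$ is $L_l$-Lipschitz on $X$, we can take $\nu_l=1$ and $M_l=L_l$. The algorithm does not use these numbers.

**Lemma 3.4.** *Let $(y,a^+)=\operatorname{Sweep}(a,\tau,N)$ with $\tau\le5p$. Put $t=t_a(\tau)$ and $t^+=t_{a^+}(\tau)$. Then $t^+\le t$ and*
$$h(y)+t^+\le\tau,\qquad f_l(y)+\mu_lt^+\le M_l\Big(\frac2N\Big)^{\frac{1+3\nu_l}2}(t-t^+)^{\frac{1+\nu_l}2}\quad(1\le l\le m).\tag{3.4}$$
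*If $\tau\ge p$, then also $\frac12\|y-x^*\|^2\le t$.*

*Proof.* We have $t_0=t$ and $t_N=t^+$. The pair $(v_i,t_i)$ is feasible for $\mathrm P(\tau,\{\bar a_{i-1}\})$, whose solution is $(v_{i-1},t_{i-1})$. By (2.2), the $t_i$ are nonincreasing and
$$\sum_{i=1}^N\|v_i-v_{i-1}\|^2\le2(t-t^+).$$
Each $v_i$ satisfies $h(v_i)+t^+\le\tau$. If $\tau\ge p$, then $(x^*,0)$ is feasible for every subproblem, so $\frac12\|v_i-x^*\|^2\le t$. Both inequalities pass to the convex combination $y$.

Fix $l$ and drop this index. Let $\ell_i=f(z_i)+\langle f'(z_i),\cdot-z_i\rangle$. Then $\ell_i\le f$ and $\ell_i(v_i)\le-\mu t_i\le-\mu t^+$. Since $\bar v_i-z_i=\theta_i(v_i-v_{i-1})$, inequality (3.3) gives
$$f(\bar v_i)+\mu t^+\le(1-\theta_i)\big(f(\bar v_{i-1})+\mu t^+\big)+\frac M2\theta_i^{1+\nu}\|v_i-v_{i-1}\|^{1+\nu}.$$
Multiply by $A_i=i(i+1)/2$. We have $A_i(1-\theta_i)=A_{i-1}$, $A_0=0$ and $A_i\theta_i^{1+\nu}\le2^\nu N^{1-\nu}$. Summing and applying Hölder's inequality, we obtain
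$$A_N\big(f(y)+\mu t^+\big)\le\frac M2\,2^\nu N^{1-\nu}N^{\frac{1-\nu}2}\big(2(t-t^+)\big)^{\frac{1+\nu}2}.$$
As $A_N\ge N^2/2$, this proves (3.4). ∎

**Theorem 3.5.** *Under Assumption 3.1, the sequence $\{x_k\}$ generated by Algorithm 1 converges strongly to $x^*=P_\Omega u$.*

*Proof.* In a regular round $\|x_{k+1}-y_k\|\le\sqrt{2\Delta_k}$, and advances leave $x_k$ unchanged. By Lemma 3.3(3), it suffices to show that $y_k\to x^*$ along the regular rounds. For those with $\tau_k\ge p$, this follows from Lemma 3.4.

Suppose that there are infinitely many regular rounds with $\tau_k<p$. In every regular round $d(a_k^+)<\tau_k$, so $t_{a_k^+}(\tau_k)\ge0$. Along the rounds in question, (3.4) therefore gives $h(y_k)\le p$ and $\limsup f_l(y_k)\le0$ for all $l$. By weak lower semicontinuity, every weak cluster point of this bounded subsequence lies in $\Omega\cap\{h\le p\}=\{x^*\}$. Hence, along it,
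$$\tfrac12\|y_k-x^*\|^2=h(y_k)-p+\langle u-x^*,y_k-x^*\rangle\le\langle u-x^*,y_k-x^*\rangle\to0.\qquad∎$$

We now turn to rates.

**Lemma 3.6.** *A normalized multiplier exists in each of the following cases.*

1. *The problem $\min\{h:f_1\le0,\dots,f_m\le0\}$ has a Lagrange multiplier.*
2. *Some $\tilde x\in H$ satisfies $f_l(\tilde x)<0$ for every $l$ with $\mu_l=0$.*

*Proof.* In case (1), divide $(1,\lambda^*)$ by $1+\sum_l\lambda_l^*\mu_l$. In case (2), the functions $h-p,f_1,\dots,f_m$ are nowhere simultaneously negative. Lemma 2.1(2) gives a nonzero $\lambda\ge0$ with $F_\lambda\ge0$. If $\lambda_0+\sum_l\lambda_l\mu_l$ were zero, we would have $F_\lambda(\tilde x)<0$. So $\lambda$ can be normalized. ∎

The point $\tilde x$ need not lie in $\Omega$, and condition (2) is void if all $\mu_l$ are positive.

Fix a normalized multiplier $\lambda$ and put
$$E_N(t)=\sum_{l=1}^m\lambda_lM_l\Big(\frac2N\Big)^{\frac{1+3\nu_l}2}t^{\frac{1+\nu_l}2}.$$
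The function $F_\lambda$ is $1$-strongly convex and nonnegative, and $F_\lambda(x^*)\le0$. Hence $F_\lambda(y)\ge\frac12\|y-x^*\|^2$. Summing the inequalities (3.4) with weights $\lambda_0,\dots,\lambda_m$ gives
$$\tfrac12\|y-x^*\|^2+t^++\lambda_0(p-\tau)\le E_N(t-t^+).\tag{3.5}$$
We also use
$$\Lambda=\inf\Big\{1+\frac{5h(\hat x)}{\hat t}:\ \hat x\in H,\ \hat t>0,\ f_l(\hat x)+\mu_l\hat t\le0\text{ for all }l\Big\}\in[1,+\infty].$$
This number is finite under Slater's condition, and equals $1$ if all $\mu_l$ vanish.

**Lemma 3.7.** *Let round $k$ be regular and put $\Theta_k=\max\{\Delta_k,E_{N_k}(\Delta_k)\}$.*

1. *$\frac12\|y_k-x^*\|^2\le\Theta_k$.*
2. *If round $k$ is a stall and $\tau_k<p$, then $\Delta_k<4E_{N_k}(\Delta_k)$.*
3. *$p-D_{k+1}\le7p^{3/4}\Theta_k^{1/4}$. If $\Lambda<\infty$, then also $p-D_{k+1}\le2\Lambda\Theta_k$.*

*Proof.* Here $t^+=t_{a_k^+}(\tau_k)\in[0,\Delta_k]$. If $\tau_k<p$, the three terms on the left of (3.5) are nonnegative, so each is at most $E_{N_k}(\Delta_k)$. This proves (2). Together with the last assertion of Lemma 3.4, it also proves (1).

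For the first bound in (3) we may assume $\Theta_k\le p$. Since $h(y_k)\le\tau_k$, (2.1) and (1) give $p-\tau_k\le2\sqrt{p\Theta_k}$. By Lemma 2.4(1),
$$t_{a_k^+}(p)\le\Delta_k+(p-\tau_k)_+\le3\sqrt{p\Theta_k}.$$
Lemma 2.4(3) now gives the bound, because $4\sqrt3<7$.

For the second bound, let $(\hat x,\hat t)$ be admissible in the definition of $\Lambda$, and put $\hat\tau=5h(\hat x)+\hat t$. As $\hat x\in\Omega$, we have $\hat\tau>\tau_k$. The cut $a_k$ is a nonnegative combination of the minorants (3.1), so $(\hat x,\hat t)$ is feasible for $\mathrm P(\hat\tau,\{a_k\})$. By Lemma 2.4(2), $\hat t\le\hat\tau\Delta_k/g_k$. Also
$$0\le F_\lambda(\hat x)\le\lambda_0h(\hat x)-(1-\lambda_0)\hat t,$$
so $\lambda_0\ge\hat t/\hat\tau$. Taking the infimum of $\hat\tau/\hat t$ gives $g_k\le\Lambda\Delta_k$ and $\lambda_0\ge1/\Lambda$. Therefore
$$p-D_{k+1}\le g_k+(p-\tau_k)_+\le\Lambda\Delta_k+\Lambda E_{N_k}(\Delta_k).\qquad∎$$

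**Lemma 3.8.** *Let $k_0,\dots,k_1$ be the first rounds of one stage. Suppose that $0<\eta\le g_k\le G$ for all these rounds, and that $\Delta_k\ge\eta$ for every regular round $k\in[k_0,k_1)$. Then $k_1-k_0+1\le K(1+\log(G/\eta))$.*

*Proof.* We count the rounds in $[k_0,k_1)$. None of them doubles $N$. Let $\ell=\log_2(G/\eta)$, and let $V$ be the sum of $\log_2(g_{k+1}/g_k)$ over the advances.

Before the first stall $g_k$ does not decrease, so those advances contribute at most $\ell$ to $V$. After the first stall, $W_k=U_k-D_k$ is finite and nonincreasing, and $W_k\le2g_k$. Indeed, a stall gives $W_{k+1}\le\tau_k-D_k=2g_{k+1}$, and the other rounds do not decrease $g_k$.

In an advance after the first stall we have $D_{k+1}\le U_k$, so $g_k/2\le D_{k+1}-D_k\le W_k$. Consequently
$$g_{k+1}\le8g_k,\qquad W_{k+1}\le\tfrac34W_k,\qquad\eta/2\le W_k\le2G.$$
There are at most $1+\log_{4/3}(4G/\eta)$ such advances, and each contributes at most $3$ to $V$. Thus $V\le K(1+\ell)$.

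By Lemma 3.3(2), there are at most $V$ advances. Each stall halves $g_k$, so there are at most $V+\ell$ stalls. If there are $J\ge1$ contractions and $k$ is the last one, then $\eta\le\Delta_k\le2^{2V-(J-1)}G$. Hence $J\le1+2V+\ell$. ∎

For $\epsilon>0$, let $N(\epsilon)$ be the least $N\in\{1,2,4,\dots\}$ such that
$$16\sum_{l=1}^m\lambda_lM_l\,\epsilon^{\nu_l-1}N^{-\frac{1+3\nu_l}2}\le1.\tag{3.6}$$

**Theorem 3.9.** *Let Assumption 3.1 hold, let $\lambda$ be any normalized multiplier, and let $\nu_l,M_l$ satisfy (3.3). For every $0<\epsilon\le R/2$, Algorithm 1 satisfies $\|x^{(n)}-x^*\|\le\epsilon$ for all*
$$n\ge K\Big(\sum_{i\ge0:\ 2^i\epsilon\le R}N(2^i\epsilon)+N(\epsilon)\log\min\Big\{\Lambda,\frac R\epsilon\Big\}\Big),\tag{3.7}$$
*where $K$ is an absolute constant.*

*Proof.* Put
$$\alpha=\epsilon^2/8\le p/16,\qquad N_*=N(\epsilon),\qquad\Gamma=\min\{2\Lambda,7p/\alpha\}\ge2.$$
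Condition (3.6) says exactly that $E_N(\alpha)\le\alpha/4$. The exponents of $t$ in $E_N(t)$ lie in $[\frac12,1]$, and those of $1/N$ lie in $[\frac12,2]$. Therefore, for integers $i\ge0$,
$$E_N(t)\le\tfrac14\max\{t,4^i\alpha\}\qquad\text{if }N\ge N(2^i\epsilon),\tag{3.8}$$
and
$$E_N(t)\le\tfrac14(N_*/N)^2\sqrt{t\alpha}\qquad\text{if }N\le N_*,\ t\le\alpha.\tag{3.9}$$
For $N\le N_*$ let
$$\eta_N=\alpha(4\Gamma)^{-8}(N/N_*)^{36}.$$
Call a regular round $k$ *decisive* if either $N_k=N_*$ and $\Delta_k\le\alpha$, or $N_k<N_*$ and $\Delta_k\le\eta_{N_k}$.

*Claim 1. If round $k$ is decisive, then $\|x_j-x^*\|\le\epsilon$ for all $j>k$.*

By Lemma 3.7(1), any regular round $j$ with $\Theta_j\le\alpha$ gives $\|x_{j+1}-x^*\|\le2\sqrt{2\alpha}=\epsilon$.

Suppose that $N_k=N_*$. By (3.8), each regular round $j\ge k$ has $\Theta_j\le\alpha$ or $\Theta_j=\Delta_j$, and the first alternative holds for $j=k$. In the second alternative the ball in Step 3 contains $x^*$, so the projection does not increase the error. The claim follows by induction.

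Suppose that $N_k<N_*$. Put $\chi=N_k/N_*$ and $\theta=\chi^4/(4\Gamma)$. By (3.9), $\Theta_k\le\theta^4\alpha$. Lemma 3.7(3) then gives
$$p-D_{k+1}\le\Gamma\theta\alpha=\chi^4\alpha/4.$$
Every later advance $j$ has $\Delta_{j+1}\le g_{j+1}\le4(p-D_j)\le\chi^4\alpha$, and regular rounds do not increase $\Delta_j$. Thus $\Delta_j\le\chi^4\alpha$ for all $j\ge k$. Since $E_{N_j}\le E_{N_k}$, (3.9) gives $\Theta_j\le\alpha$ for every regular $j\ge k$. This proves Claim 1.

*Claim 2. Every stage that ends contains a stall. If stage $N$ ends and $N\ge N(2^i\epsilon)$, it contains a stall $j$ with $\Theta_j\le4^i\alpha$.*

The last round $k$ of the stage has $U_k<D_{k+1}\le p$. So the stage contains a stall $j$ with $\tau_j<p$. Under the extra hypothesis, Lemma 3.7(2) and (3.8) give $\Delta_j<\max\{\Delta_j,4^i\alpha\}$. Hence $\Delta_j<4^i\alpha$, and (3.8) gives $\Theta_j\le4^i\alpha$. This proves Claim 2.

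Taking $i=0$, we see that stage $N_*$ cannot end without a decisive round. A stage $N\le N_*$ that never ends also contains one, by Lemma 3.3(3). Let $\bar k$ be the first decisive round. For a stage $N\le N_{\bar k}$, let $i_N$ be the least integer $i\ge0$ such that $2^i\epsilon>R$ or $N(2^i\epsilon)<N$.

*Claim 3. Every round $k\le\bar k$ of stage $N$ satisfies*
$$2^{-37}\eta_N\le g_k\le8\Gamma4^{i_N}\alpha.$$

If $2^{i_N}\epsilon>R$ or $\Gamma=7p/\alpha$, the upper bound follows from $g_k\le4p$. Otherwise $\Gamma=2\Lambda$ and $N/2\ge N(2^{i_N}\epsilon)$. By Claim 2 and Lemma 3.7(3), stage $N/2$ contains a stall $j$ with $p-D_{j+1}\le\Gamma4^{i_N}\alpha$. That stage ends with a later advance, and only advances increase $g$. Hence $g_k\le4(p-D_{j+1})$, which proves the upper bound.

For the lower bound, consider first the point $y$ returned in Step 0. By (3.2), (3.4) and (3.5), we have $h(y)\le D_0$ and $\frac12\|y-x^*\|^2\le D_0+E_1(D_0)$. Thus
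$$p\le\|y-u\|^2+\|y-x^*\|^2\le4D_0+2E_1(D_0).$$
If $D_0\le\alpha N_*^{-4}$, then (3.9) would give $p\le9\alpha/2$, which is false. So $g_0=D_0\ge\eta_1$.

Only stalls decrease $g$. If no stall precedes round $k$, then $N=1$ and $g_k\ge\eta_1$. Otherwise, by Claim 2, the last preceding stall $j$ belongs to stage $N$ or $N/2$. It is not decisive, so $g_k\ge g_j/2\ge\Delta_j/2\ge2^{-37}\eta_N$. This proves Claim 3.

Regular rounds $k<\bar k$ of stage $N$ have $\Delta_k>\eta_N$. By Claim 3 and Lemma 3.8, stage $N$ has at most
$$K\big(1+i_N+\log\Gamma+\log(N_*/N)\big)$$
rounds up to $\bar k$, and each uses $N$ oracle calls. Summing over the powers of two $N\le N_{\bar k}\le N_*$, we have
$$\sum_NN\big(1+\log(N_*/N)\big)\le KN_*,\qquad\sum_NN\,i_N\le2\sum_{i\ge0:\ 2^i\epsilon\le R}N(2^i\epsilon).$$
The second estimate holds because $i<i_N$ implies $2^i\epsilon\le R$ and $N\le N(2^i\epsilon)$. Finally, $\Gamma\le28\min\{\Lambda,R/\epsilon\}^2$. Round $\bar k$ is therefore complete after the number of calls in (3.7), and Claim 1 finishes the proof. ∎

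**Corollary 3.10.** *Let Assumption 3.1 hold and let $\lambda$ be any normalized multiplier.*

1. *If $f_l$ has an $L_l$-Lipschitz gradient on $X$ whenever $\lambda_l>0$, then, with $\kappa$ as in (1.4),*
$$\|x^{(n)}-x^*\|\le8R\exp\Big(-\frac n{K\sqrt\kappa}\Big)\qquad(n\ge1).$$
2. *Suppose that $\nu_l=\nu<1$ whenever $\lambda_l>0$, and put $M=\sum_l\lambda_lM_l$. For $0<\epsilon\le R/2$, the error is at most $\epsilon$ once*
$$n\ge K_\nu\Big(\frac M{\epsilon^{1-\nu}}\Big)^{\frac2{1+3\nu}}\Big(1+\log\min\Big\{\Lambda,\frac R\epsilon\Big\}\Big)+K\log\frac R\epsilon,$$
*where $K_\nu$ depends only on $\nu$.*

*Proof.* (1) Since $L_l\ge\mu_l$, we have $\kappa\ge1$. Also $N(\epsilon)\le8\sqrt\kappa$ for all $\epsilon$. So $K\sqrt\kappa\log(R/\epsilon)$ calls suffice when $\epsilon\le R/2$. Take $\epsilon=R\exp(-n/(K\sqrt\kappa))$. If this exceeds $R/2$, use instead $\|x^{(n)}-x^*\|\le4R$, which follows from Lemma 3.3(1).

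(2) Insert $N(\epsilon)\le1+K(M\epsilon^{\nu-1})^{2/(1+3\nu)}$ into (3.7) and sum the geometric series. ∎

**Remark 3.11.** In case (2) the error is $O(n^{-(1+3\nu)/(2-2\nu)})$ if $\Lambda<\infty$. If $\Lambda=\infty$, the same bound holds with $n/\log n$ in place of $n$; we do not know whether this logarithm is necessary. The choice $\nu=0$ needs no smoothness beyond Assumption 3.1. Without a normalized multiplier we claim only Theorem 3.5.

## 4. Application to the Generalized Split Feasibility Problem

Let $C_j=\{c_j\le0\}\subseteq H_j$ for $1\le j\le r$. Let $B_j:H_j\to H_{j+1}$ be bounded linear operators for $1\le j<r$, and put $T_j=B_j\cdots B_1$. The generalized split feasibility problem of Reich and Tuyen [20] asks for a point of
$$S=\{x\in C_1:\ T_jx\in C_{j+1}\text{ for }1\le j<r\}.$$

**Theorem 4.1.** *Suppose that $S\neq\emptyset$, that each $c_j$ is convex with an $L_j$-Lipschitz gradient, and that $c_1$ is $\varrho$-strongly convex with $\varrho>0$. Suppose also that some $\tilde x\in H_1$ satisfies $c_{j+1}(T_j\tilde x)<0$ for $1\le j<r$. Apply Algorithm 1 with $u\in H_1\setminus S$ to*
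$$f_1=c_1,\quad\mu_1=\varrho,\qquad f_{j+1}=c_{j+1}\circ T_j,\quad\mu_{j+1}=0.$$
*Then a normalized multiplier exists, and for every such multiplier $\lambda$,*
$$\|x^{(n)}-P_Su\|\le8\|u-P_Su\|\,e^{-n/(K\sqrt\kappa)},\qquad\kappa=\lambda_0+\lambda_1L_1+\sum_{j=1}^{r-1}\lambda_{j+1}L_{j+1}\|T_j\|^2.$$

*Proof.* This is (1.1) with $s=1$ and $Q_j=C_{j+1}$, and Assumption 3.1 holds. The gradient of $f_{j+1}$ is $L_{j+1}\|T_j\|^2$-Lipschitz. Apply Lemma 3.6(2) and Corollary 3.10(1). ∎

## 5. Lower Bounds and Examples

The comparisons in this section are analytical; we report no numerical experiments.

A *deterministic first-order method* chooses query points $z_1,\dots,z_n$ and an output $z_{n+1}$, each as a function of the earlier oracle answers. The next result transfers the hard functions of Nesterov [17, Section 2.1] and of Guzmán and Nemirovski [11] to problem (1.1).

**Proposition 5.1.** *Let $H=\ell^2$, $u=0$ and $s=r=1$. Fix $n\ge1$ and a deterministic first-order method.*

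1. *For any $\kappa\ge4$ and $\varrho\in[0,1]$, there is a smooth instance with $\varrho_1=\varrho$ and normalized multiplier $(1-\varrho,1,0)$, for which (1.4) holds with this $\kappa$, and $\|z_{n+1}-x^*\|\ge Re^{-4n/\sqrt\kappa}$.*
2. *Let $\nu\in[0,1)$ and $M,\epsilon>0$ satisfy $448\,n^{(1+3\nu)/2}\le M\epsilon^{\nu-1}$. There is an instance with $\varrho_1=0$ and normalized multiplier $(1,1,0)$, in which $c_1$ satisfies (3.3) with $\nu$ and $M$, and $\|z_{n+1}-x^*\|\ge2\epsilon$.*

*Proof.* Take $H_1=\mathbb R$, $T_1=0$ and $q_1(y)=y^2-1$. For a convex function $\psi$ with Lipschitz gradient, let $\bar x$ minimize $h+\psi$, and put
$$c_1=\varrho\,(h-h(\bar x))+\psi-\psi(\bar x),$$
with $\varrho=0$ in case (2). Then $c_1(\bar x)=0$, and $(1-\varrho)(h-h(\bar x))+c_1$ is positive except at $\bar x$. Hence $x^*=\bar x$, and $(1-\varrho,1,0)$ is a normalized multiplier.

The function $\psi$ will be a fixed function of the coordinates $\xi_i=\langle x,e_i\rangle$ in an orthonormal sequence $(e_i)$. So $h(\bar x)$ and $\psi(\bar x)$ do not depend on that sequence. It will also have the *chain property*: if $x\perp e_i$ for all $i\ge j$, then $\psi(x)$ and $\nabla\psi(x)$ are determined by $x$ and $e_1,\dots,e_j$.

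After seeing $z_j$, for $j\le n$, choose $e_j$ orthogonal to $z_1,\dots,z_j$ and to $e_1,\dots,e_{j-1}$, and answer using the chain property. Choose all remaining $e_i$ orthogonal to $z_1,\dots,z_{n+1}$. The answers are then consistent, and $z_{n+1}\perp e_i$ for all $i>n$.

(1) Let
$$\psi(x)=\frac{\kappa-1}8\Big((\xi_1-1)^2+\sum_{i\ge1}(\xi_i-\xi_{i+1})^2\Big).$$
It has the chain property and a $(\kappa-1)$-Lipschitz gradient. We may therefore take $L_1=\varrho+\kappa-1$, so that $\lambda_0+L_1=\kappa$. The optimality equations give $x^*=\sum_i\omega^ie_i$ with
$$\omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge e^{-4/\sqrt\kappa}.$$
Hence $\|z_{n+1}-x^*\|^2\ge\sum_{i>n}\omega^{2i}=\omega^{2n}R^2$.

(2) Put $A=8\epsilon\sqrt n$ and $\eta=A/(112n^2)$. Let
$$\phi(x)=\max_{1\le i\le2n}(-\xi_i-3i\eta),\qquad\psi(x)=A\min_w\Big\{\phi(w)+\frac{\|w-x\|^2}{2\eta}\Big\}.$$
Since $\phi$ is $1$-Lipschitz, the minimizer $w$ lies in $B(x,\eta)$. If $\xi_i=0$ for $i\ge j$, then on this ball the pieces with $i>j$ lie below piece $j$. This gives the chain property.

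The gradient of $\psi$ is bounded by $A$ and is $(A/\eta)$-Lipschitz. The linearization error at distance $\delta$ is thus at most
$$A\min\{2\delta,\delta^2/(2\eta)\}\le2A\eta^{-\nu}\delta^{1+\nu}.$$
Since $4A\eta^{-\nu}\le448\,\epsilon^{1-\nu}n^{(1+3\nu)/2}\le M$, condition (3.3) holds.

Let $\psi^0=A\max_{i\le2n}(-\xi_i)$. The minimizer of $h+\psi^0$ is $x^0=\frac A{2n}\sum_{i\le2n}e_i$, and $0\le\psi^0-\psi\le7An\eta$. Adding the strong convexity inequalities of $h+\psi$ and $h+\psi^0$ at their minimizers gives $\|x^*-x^0\|^2\le7An\eta=4\epsilon^2$. Since $\|z_{n+1}-x^0\|\ge A/(2\sqrt n)=4\epsilon$, the assertion follows. ∎

Thus Corollary 3.10(1) is optimal up to absolute constants, for every value of $\lambda_0\in[0,1]$. In Corollary 3.10(2), the power of $M/\epsilon^{1-\nu}$ cannot be lowered.

**Example 5.2** (No Lagrange multiplier). Let $e\in H$ be a unit vector and let $A$ be self-adjoint with $I\preceq A\preceq LI$. Put
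$$c_1(x)=\tfrac12\langle Ax,x\rangle-\langle e,x\rangle,\qquad T_1x=\langle e,x\rangle,\qquad q_1(y)=y+\tfrac12y^2,$$
with $\mu_1=1$ and $\mu_2=0$. Then $f_1+f_2\ge\frac12\|\cdot\|^2$, so $\Omega=\{0\}$. The constraint gradients at $0$ are $\pm e$, so no Lagrange multiplier exists when $u\notin\mathbb Re$. However, $(0,1,1)$ is a normalized multiplier, and Algorithm 1 satisfies (1.4) with $\kappa=L+1$.

**Example 5.3** (Iteration (1.2) need not converge linearly). Let $H=H_1=\mathbb R$, $T_1=I$, $c_1(x)=x^2-9$, $q_1(y)=y^2-1$, $\varrho_1=\sigma_1=2$ and $u=2$. Then $x^*=1$, and the balls in (1.2) are exactly $C_1$ and $Q_1$.

The rules of [21] give $\beta_k\in[0,1)$ and $\gamma_k\in[0,2)$. Hence $w_k=y_k-\gamma_k(y_k-P_{Q_1}y_k)$ satisfies
$$|w_k-1|\le|y_k-1|\le2|x_k-1|+|x_{k-1}-1|.$$
Suppose that $\sum_k|x_k-1|<\infty$. Then $x_{k+1}$ is eventually interior to $C_1$, so $x_{k+1}-1=\upsilon_k+(1-\upsilon_k)(w_k-1)$. For large $k$ this gives
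$$\upsilon_k\le|x_{k+1}-1|+2|x_k-1|+|x_{k-1}-1|,$$
which contradicts $\sum_k\upsilon_k=\infty$. So the errors of (1.2) are not summable for any admissible choice of parameters. Algorithm 1 satisfies (1.4) on this instance, by Lemma 3.6 and Corollary 3.10.
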